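\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Prop.}
\newtheorem{definition}{Defn.}
\newtheorem{example}{Ex.}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hN}{\hat{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\av}[1]{\langle#1\rangle}

\begin{document}

\title{Communicating over Phase-Insensitive Bosonic Gaussian Channels with Known Gaussian Interference: Capacity with Arbitrary Quantum Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classical communication over a single-mode phase-insensitive bosonic Gaussian channel whose output is displaced by IID Gaussian interference, known non-causally to the sender alone. We determine the unassisted capacity under a mean photon number constraint, for all parameter values. The sender may use any quantum states, including non-Gaussian states entangled across channel uses. We prove that Gaussian dirty paper coding with coherent states is nevertheless optimal. The converse rests on a new sharp inequality between the entropy of a classical vector and the output entropy of a quantum state that tracks it in mean square. We then consider two senders, each knowing one of two independent interferences. If one sender is a laser whose received power exceeds the other's by an explicit margin, lattice coset codes achieve the capacity region in the limit of strong interference. The outer bound behind this result fails if both senders may squeeze.
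\end{abstract}

\section{Introduction}
Suppose a transmitter (Tx) sends light to a receiver (Rx) through a lossy fibre or an amplifier, and an interfering signal $S$ displaces the received field. The Tx knows the entire interference sequence in advance. The Rx does not, but it may measure all its modes jointly. This is a bosonic version of the quantum channel with states at the Tx (QSTx) studied by Padakandla \cite{Pad}. With two Txs that each know one of two interferences, we obtain a bosonic version of the multiple access channel (QMSTx) that is the main subject of \cite{Pad}. That work derives inner bounds from union coset codes (UCC) and leaves their optimality open. Our subject is the converse.

We have three motivations. The first is to find the quantum counterpart of Costa's formula for writing on dirty paper \cite{Costa}. Thm.~\ref{thm:qstx} gives the capacity of every single-mode phase-insensitive Gaussian channel with IID Gaussian interference as a maximum over three real numbers. It places no restriction on the transmitted light other than its mean energy. In particular, it covers pure loss at every transmissivity, where squeezing and entanglement survive the channel.

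The second is the need for a converse technique. The classical Gelfand--Pinsker converse places past outputs in an auxiliary random variable. Here those outputs are quantum and may be entangled with the present one. We instead prove an entropy inequality directly for $n$ modes (Thm.~\ref{thm:main}). The minimum output entropy theorem for these channels \cite{GHG} is a limiting case of it.

The third is to learn whether coset codes can be optimal on a QMSTx with non-commuting outputs. Thm.~\ref{thm:mac} shows that they are, in the limit of strong interference, when one Tx is a laser with sufficiently more received power than the other. The weaker Tx is unrestricted. Prop.~\ref{prop:squeeze} shows that the laser assumption cannot be dropped. We do not determine the two-sender region for nearly equal powers, for finite interference, or for two non-classical Txs.

Sec.~\ref{sec:prelim} states the problem, and Sec.~\ref{sec:idea} explains the main idea through an example. Sec.~\ref{sec:ineq} proves the entropy inequality. Secs.~\ref{sec:qstx} and \ref{sec:mac} apply it to one and two senders.

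Channels with non-causal state information were solved classically by Gelfand and Pinsker \cite{GP}. For classical-quantum (CQ) channels, Boche, Cai and N\"otzel \cite{BCN} obtained a regularized formula. Bernard and Padakandla \cite{BP} recently proved a rate loss on a qubit channel, for the causal capacity and for the single-letter non-causal rate. The closest work to ours is that of Pereg \cite{Pereg}, who studied bosonic dirty paper coding with coherent states and derived a lower bound for joint detection. Our two-sender scheme and the use of a genie in its converse follow Philosof, Zamir, Erez and Khisti \cite{PZEK}.

The recently proved entropy photon-number inequality \cite{EPnI} concerns independent inputs, whereas our input depends on the interference, and we do not use it. We do borrow a general plan from recent work on Gaussian optimality such as \cite{GA}: examine second variations at an extremizer and interpolate between weighted norms. Our variation is a weak measurement in the spirit of Eldan's stochastic localization \cite{Eldan}.

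\section{Preliminaries and Problem Statement}
\label{sec:prelim}
Rates are in nats, and $g(x)=(x+1)\ln(x+1)-x\ln x$. On the $n$-mode Fock space, $a_1,\dots,a_n$ are the annihilation operators, $\hN$ is the total photon number, and $D(s)$ is the displacement by $s\in\C^n$. We put
\[
\hN_s=\sum_{k=1}^n(a_k-s_k)^\dagger(a_k-s_k).
\]
$H$ denotes von Neumann or Shannon entropy, and $h_b$ binary entropy. Differential entropy $h$ on $\C^n$ is taken with respect to $ds$, Lebesgue measure divided by $\pi^n$. Thus a circular Gaussian $\mathcal{CN}(0,Q)$ has entropy $\ln(eQ)$. The states with $\tr\rho\hN\le nx$ form a compact set, on which $H$ is continuous and at most $ng(x)$ \cite{Holevo}.

Up to a phase rotation, every phase-insensitive (gauge-covariant) single-mode Gaussian channel with non-zero gain equals $\A\circ\mathcal{E}$ \cite{GHG}. Here $\mathcal{E}$ is pure loss of transmissivity $\eta\in(0,1]$, and $\A$ is the quantum-limited amplifier of gain $G\ge1$, with Kraus operators
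\[
\Big(\frac{(G-1)^l}{l!\,G^{l+1}}\Big)^{1/2}a^{\dagger l}G^{-a^\dagger a/2},\qquad l\ge0 .
\]
We use the same symbols for tensor powers. The amplifier turns an input displacement $s$ into an output displacement $\sqrt G s$. This and the Kraus form give, for each mode,
\begin{equation}
\A([a,X])=\sqrt G\,[a,\A(X)],\qquad
\A([a^\dagger,X])=\sqrt G\,[a^\dagger,\A(X)],\qquad
\A(Xa)=G^{-1/2}\A(X)a .
\label{eq:amp}
\end{equation}
Throughout, $N=G-1$. A coherent input produces a displaced thermal state with $N$ noise photons. We measure signal power at the Rx, so the cost of an input state $\varrho$ is $\eta G\tr\varrho\hN$.

\begin{definition}
In the \emph{bosonic QMSTx}, $S_1^n$ and $S_2^n$ are independent, with IID $\mathcal{CN}(0,Q_j)$ entries. Tx $j$ observes $S_j^n$ and an independent uniform message $W_j$. Tx 1 prepares an arbitrary $n$-mode state $\varrho$. Tx 2 is a laser: it chooses a possibly random displacement $X_2^n$. The Rx applies a POVM to the system $B$ whose state is $\A(\mathcal{E}(\varrho))$ displaced by $X_2^n+S_1^n+S_2^n$. A rate pair is \emph{achievable} if the average error probability can be made to vanish subject to
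\[
\eta G\,\E\tr\varrho\hN\le nP_1,\qquad \E\|X_2^n\|^2\le nP_2 .
\]
The parties share no entanglement. The capacity region is the closure of the set of achievable pairs. The \emph{bosonic QSTx} is obtained by deleting Tx 2 and $S_2$. Its capacity is denoted $C(P,Q)$. All powers and variances are positive.
\end{definition}

A laser shone into the idle port of the loss beam splitter acts as Tx 2 does. If Tx 1 is also a laser, we have a CQ QMSTx of the form in \cite{Pad}, with continuous alphabets.

Our results involve the function
\begin{equation}
F(P)=\max_{u\ge0}\Big\{\ln\big(e(u+\sqrt P)^2\big)-g(u^2+N)\Big\}\quad(P>0),\qquad F(0)=0 .
\label{eq:F}
\end{equation}

\begin{lemma}
\label{lem:F}
For $u>0$, let $L=\ln\big(1+\frac1{u^2+N}\big)$ and $P(u)=\big(\frac1{uL}-u\big)^2$. Then $Lu^2<1$, and $P(\cdot)$ is a decreasing bijection of $(0,\infty)$. Its inverse $u(P)$ is the unique maximizer in \eqref{eq:F}. The function $F$ is continuous, increasing and concave on $[0,\infty)$, and
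\[
F'(P(u))=\frac{L^2u^2}{1-Lu^2}
\]
increases with $u$ from $0$ to $1/(N+\frac12)$. Finally, $F(P)-\ln(eP)\to-g(N)$ as $P\to\infty$.
\end{lemma}
The proof is in Appendix~\ref{app:F}.

\section{Role of Non-Classical Light}
\label{sec:idea}
\subsection{The Lossless Channel with Strong Interference}
\begin{example}
Let $\eta=G=1$, $P=1$ and $Q\to\infty$. What is the limit of $C(P,Q)$?
\end{example}
Coherent states with heterodyne detection form a classical Gaussian channel, on which Costa's scheme achieves $\ln(1+P)\approx0.69$. Squeezed states with homodyne detection do better and achieve $\ln(1+2P)\approx1.10$. Coherent states with joint detection achieve $F(1)\approx1.21$. Revealing the interference to the Rx gives the upper bound $g(1)\approx1.39$. One might hope to close the remaining gap by combining non-classical light with joint detection. We will show that no part of it can be closed.

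\subsection{Testing a Code by Weak Measurement}
Fix a message. Once displaced by the interference, the transmitted state stays within mean-square distance $P$ per mode of $S^n$. A good code makes the average of these states have small entropy, although $S^n$ has large entropy. We must bound the difference between the two entropies.

For the Gaussian scheme behind \eqref{eq:F}, once the auxiliary codeword is fixed and subtracted, the state is a coherent state $|\alpha s\rangle$ for a constant $\alpha$. It is annihilated by $a-\alpha s$. We therefore take an optimal ensemble, weakly measure $a-\alpha s$ and $s$, and rescale. Conditioning on the outcome yields new ensembles, which cannot be better on average. Measuring a non-classical state can produce entropy at an arbitrarily large rate, but the outcome then also reveals much about the state. Prop.~\ref{prop:compare} compares these two effects sharply. The conclusion is that an optimal ensemble spends no more energy than the Gaussian one, and this bound integrates to the desired inequality.

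\section{An Entropy Inequality for Arbitrary Inputs}
\label{sec:ineq}
An \emph{ensemble} is a random pair $(S,\Psi)$, where $S\in\C^n$ has a density, $\Psi$ is a unit vector in the $n$-mode Fock space, and $\E\|S\|^2+\E\av{\Psi|\hN|\Psi}<\infty$. Mixed states are included by decomposing them into pure states. Write
\[
\sigma=\E\proj\Psi,\qquad \rho=\A(\sigma),\qquad \kappa=\E\av{\Psi|\hN_S|\Psi}.
\]

\begin{theorem}
\label{thm:main}
For every $n$, every $G\ge1$ and every ensemble,
\[
h(\sqrt G\,S)-H(\rho)\le nF(G\kappa/n).
\]
\end{theorem}

For each $P>0$, equality holds when $\sqrt G S$ is IID $\mathcal{CN}(0,(u+\sqrt P)^2)$ and $\Psi$ is the coherent state of amplitude $uS/(u+\sqrt P)$, where $u=u(P)$.

The proof occupies this section. We assume $G>1$ until its last paragraph.

\subsection{An Extremal Ensemble}
Call an ensemble \emph{smooth} if $h(S)$ is finite and $\E V<\infty$, where
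\[
V=(1+\|S\|^2)^4+\av{\Psi|(1+\hN)^4|\Psi}.
\]
For $\mu>0$ let $\Phi_\mu=h(\sqrt GS)-H(\rho)-\mu\kappa$, and let $c(\mu)$ be its supremum over smooth ensembles. The function $c$ is convex and non-increasing.

\begin{lemma}
\label{lem:apriori}
$c(\mu)\le-n\ln(1-e^{-\mu})$.
\end{lemma}
\begin{proof}
Since $\A(I)=G^{-n}I$, Holevo's entropy gain bound \cite{Gain} gives $H(\rho)\ge H(\sigma)+n\ln G$. The Golden--Thompson inequality, applied with bounded truncations of $-\ln\sigma$, gives
\[
\av{\Psi|-\ln\sigma+\mu\hN_S|\Psi}\ge-\ln\tr(\sigma e^{-\mu\hN_S}).
\]
The function $s\mapsto(1-e^{-\mu})^n\tr(\sigma e^{-\mu\hN_s})$ is a probability density. Taking expectations therefore yields $H(\sigma)+\mu\kappa\ge h(S)+n\ln(1-e^{-\mu})$.
\end{proof}

Fix $\mu$. To obtain a maximizer whose output has full support, we enlarge the class of ensembles. An \emph{extended ensemble} is drawn from a smooth ensemble, its \emph{main part}, with probability $1-\delta$. With probability $\delta$ it is a dummy symbol $*$, for which $\Psi$ is the vacuum and both $S$ and $V$ are read as $0$. The weight $\delta$ is free, and $\sigma,\rho,\kappa$ now include the dummy symbol. For $\epsilon>0$ put
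\begin{align*}
h_\epsilon&=(1-\delta)\,h(\sqrt GS\mid\text{main part})+h_b(\delta)+\delta\ln\epsilon,\\
\Phi^\epsilon&=h_\epsilon-H(\rho)-\mu\kappa-\epsilon\E V .
\end{align*}
Thus $h_\epsilon$ is the entropy of $S$ with respect to the measure $G^n ds$ together with an atom of mass $\epsilon$ at $*$.

\begin{lemma}
\label{lem:max}
For small $\epsilon$, $\Phi^\epsilon$ has a maximizer, and it has $\delta>0$. As $\epsilon\to0$, these maximizers satisfy $\delta\to0$, $\epsilon\E V\to0$ and $\Phi_\mu(\text{main part})\to c(\mu)$.
\end{lemma}
\begin{proof}
Testing fixed smooth ensembles gives $\sup\Phi^\epsilon\ge c(\mu)-o(1)$. Concavity of $H$ gives
\[
\Phi^\epsilon\le(1-\delta)\Phi_\mu(\text{main part})+h_b(\delta)+\delta\ln\epsilon-\epsilon\E V .
\]
These two bounds imply the three limits. For fixed small $\epsilon$, they also show that a maximizing sequence eventually has $\delta\le\frac12$ and bounded $\E V$. The sublevel sets of $V$ are norm compact, so the laws of the main parts have a weakly convergent subsequence. Along it, $H(\rho)$ converges, $\kappa$ and $\E V$ are lower semicontinuous, and $h$ is upper semicontinuous because moments are bounded. Hence a maximizer exists.

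Suppose it had $\delta=0$. Let $\tau=\A(\proj0)$, a thermal state of full support. Adding the dummy symbol with a small weight $\delta$ changes $\Phi^\epsilon$ by $h_b(\delta)-\chi+O(\delta)$, where $\chi$ is the Holevo information of $\rho$ and $\tau$ with weights $1-\delta$ and $\delta$. These states have purifications with squared overlap $f>0$. Data processing gives $\chi\le(1-f+o(1))h_b(\delta)$. The change is then positive for small $\delta$, a contradiction.
\end{proof}

\subsection{Weighted Norms}
Fix such a maximizer. Since $\rho\ge\delta\tau$, operator monotonicity of the logarithm gives
\begin{equation}
0\le K:=-\ln\rho\le C_\epsilon(1+\hN)
\label{eq:K}
\end{equation}
as quadratic forms. Write $\rho=\sum_j\lambda_j\proj j$, $K_j=-\ln\lambda_j$ and $\omega_{ij}=K_j-K_i$. All matrix entries refer to this eigenbasis. For a positive function $f$, define the mutually dual norms
\[
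\|X\|_f^2=\sum_{i,j}\lambda_jf(\omega_{ij})|X_{ij}|^2,\qquad
\|X\|_{f,*}^2=\sum_{i,j}\frac{|X_{ij}|^2}{\lambda_jf(\omega_{ij})}.
\]
The weight $z(\omega)=\int_0^1e^{v\omega}dv=(e^\omega-1)/\omega$ gives the Kubo--Mori norm.

Fix a mode $k$. Write $a=a_k$ at the input, $b=a_k$ at the output, and $s=S_k$. For an input operator $X$ that may depend on $S$, let $\av X_\Psi=\av{\Psi|X|\Psi}$ and $\av X=\E\av X_\Psi$. For a real linear combination $J$ of $a$ and $s$, define
\[
Y_J=\A\big(\E\,J\proj\Psi\big),\qquad
\Gamma(J)=\sqrt G\,\re\sum_{i,j}\omega_{ij}\overline{b_{ij}}(Y_J)_{ij}.
\]
Finally, let $\nu(f)=\sum_{i,j}\lambda_jf(\omega_{ij})|b_{ij}|^2$.

We check that $\Gamma(J)$ and $\nu\big((1+|\omega|)(1+e^\omega)\big)$ converge absolutely. By \eqref{eq:K}, Jensen's inequality and $\tr\rho\hN^4<\infty$,
\[
\sum_{i,j}(\lambda_i+\lambda_j)(1+K_i+K_j)|b_{ij}|^2<\infty,\qquad
\sum_{i,j}\lambda_jK_j^2|b_{ij}|^2<\infty .
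\]
This settles $\nu$. The operator $\rho'=\A(\E J\proj\Psi J^\dagger)$ has finite trace and energy. Complete positivity makes $\big(\begin{smallmatrix}\rho'&Y_J\\Y_J^\dagger&\rho\end{smallmatrix}\big)$ positive, so $\sum_j|(Y_J)_{ij}|^2/\lambda_j\le\rho'_{ii}$. Cauchy--Schwarz now gives $\sum_{i,j}(1+K_i+K_j)|b_{ij}||(Y_J)_{ij}|<\infty$.

By \eqref{eq:amp}, $\sqrt G\,Y_a=Gb\rho-(G-1)\rho b$. With $w(\omega)=G-(G-1)e^\omega$, we obtain
\begin{equation}
\tr(b^\dagger Y_J)=\sqrt G\av{a^\dagger J},\qquad
\nu(w)=G\av{a^\dagger a},\qquad
\nu(\omega w)=\Gamma(a),\qquad
\nu(e^\omega-1)=1 .
\label{eq:ident}
\end{equation}
The last identity is the commutation relation $[b,b^\dagger]=1$.

\subsection{The Weak Measurement}
\begin{prop}
\label{prop:variation}
Let $c_1,c_2,d,\theta,\beta$ be real, and put $J=c_1a+c_2s$ and $J'=c_1^2a-2ds$. The maximizer satisfies
\[
\|Y_J\|_{z,*}^2-\E|\av J_\Psi|^2+\Gamma(J')+(1-\delta)(2\theta-\mu\beta^2)
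+\mu\re\big\langle(a-s)^\dagger(J'+2\theta s+2\beta J)\big\rangle\le C\epsilon\E V,
\]
where $C$ depends only on $n$ and the five parameters.
\end{prop}
\begin{proof}
For small $t>0$, modify the ensemble as follows.
\begin{enumerate}
\item Couple mode $k$ to a vacuum ancilla on a beam splitter with reflection amplitude $c_1\sqrt t$. Displace the ancilla by $c_2\sqrt t\,s$ and mode $k$ by $td\,s$.
\item Measure the ancilla with the POVM $\frac14\big(I+\bar\zeta|0\rangle\langle1|+\zeta|1\rangle\langle0|\big)$, $\zeta\in\{\pm1,\pm i\}$, where $|0\rangle,|1\rangle$ are its number states.
\item Except on the dummy symbol, replace $s$ by $(1+\theta t)s+\beta\sqrt t\,\zeta$.
\end{enumerate}
The dummy symbol keeps its vacuum state. So, conditioned on $\zeta$, we again have an extended ensemble, with some output $\rho_\zeta$. The average over $\zeta$ of its value $\Phi^\epsilon$ cannot exceed the maximum. We expand this average to order $t$.

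After step 1, the joint vector $\sum_l\psi_l\otimes|l\rangle$ equals $\Psi\otimes|0\rangle+\sqrt t\,J\Psi\otimes|1\rangle+O(t)$. More precisely, it has a second-order Taylor expansion in $\sqrt t$ in the norm $\|(1+\hN+\|S\|^2)^{1/2}\cdot\|$. The remainder is $o(t)$ for each $(S,\Psi)$ and is at most a constant times $t\sqrt V$. This holds because the generators are linear in $a,a^\dagger,s,\bar s$, the ancilla starts in the vacuum, and the beam splitter conserves the total photon number. Dominated convergence therefore justifies all expectations below.

\emph{Classical entropy.} Given $(S,\Psi)$, the outcome $\zeta$ has probability $\frac14(1+2\re\bar\zeta\gamma)$, where
\[
\gamma=\av{\psi_0|\psi_1}=\sqrt t\av J_\Psi+o(\sqrt t),\qquad |\gamma|\le\sqrt t\,\|J\Psi\| .
\]
The last bound holds because the ancilla has mean photon number $t\|J\Psi\|^2$. The divergence of this law from the uniform law is $|\gamma|^2(1+o(1))$ and is at most $2|\gamma|^2$. Let $p(\zeta)$ be the marginal law and $\Delta$ its divergence from the uniform law. Since $I(S;\zeta)\le I(S,\Psi;\zeta)$, the average change of $h_\epsilon$ is at least
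\begin{equation}
\Delta-t\,\E|\av J_\Psi|^2+2(1-\delta)\theta t+o(t).
\label{eq:v1}
\end{equation}

\emph{Quantum entropy.} We use $H(\rho_\zeta)=\tr\rho_\zeta K-D(\rho_\zeta\|\rho)$. Averaged over $\zeta$, the input undergoes only the loss and the displacement of step 1. Its derivative at $t=0$ is $-\frac12[a^\dagger,\E J'\proj\Psi]$ plus the adjoint. Let $\bar\rho=\sum_\zeta p(\zeta)\rho_\zeta$. By \eqref{eq:amp}, \eqref{eq:K} and the absolute convergence established above,
\begin{equation}
\tr\bar\rho K-H(\rho)=-t\sqrt G\,\re\sum_jK_j[b^\dagger,Y_{J'}]_{jj}+o(t)=-t\,\Gamma(J')+o(t).
\label{eq:v2}
\end{equation}
Next, $4p(\zeta)\rho_\zeta=\bar\rho+\sqrt t(\bar\zeta Y_J+\zeta Y_J^\dagger)+o(\sqrt t)$ in trace norm. Let $O$ have finitely many non-zero entries, and put $O_\zeta=\sqrt t(\bar\zeta O+\zeta O^\dagger)$. Klein's inequality and a finite-dimensional expansion give
\begin{align}
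\Delta+\sum_\zeta p(\zeta)D(\rho_\zeta\|\rho)
&\ge\sum_\zeta p(\zeta)\tr\rho_\zeta O_\zeta+1-\frac14\sum_\zeta\tr e^{\ln\rho+O_\zeta}\nonumber\\
&=t\big(2\re\tr Y_J^\dagger O-\|O\|_z^2\big)+o(t).
\label{eq:v3}
\end{align}

\emph{Cost.} Only mode $k$ contributes to the average change of $\kappa$. The expectation of $\zeta(a-s)^\dagger$ after the measurement is $\sqrt t\av{(a-s)^\dagger J}+o(\sqrt t)$. Expanding the square shows that $\kappa$ changes by
\begin{equation}
t(1-\delta)\beta^2-t\re\big\langle(a-s)^\dagger(J'+2\theta s+2\beta J)\big\rangle+o(t).
\label{eq:v4}
\end{equation}

\emph{Penalty.} Loss does not increase the moments of $\hN$. The displacement of mode $k$ and the dilation of $s$ have size $O(t|s|)$. The shift $\beta\sqrt t\zeta$ has squared modulus $\beta^2t$ and conditional mean of modulus at most $|\beta|t\|J\Psi\|$. Expanding $V$ and applying Young's inequality shows that $\E V$ grows by at most $Ct\E V$.

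Combine these estimates, divide by $t$, and let $t\to0$. Taking the supremum over $O$ in \eqref{eq:v3} produces $\|Y_J\|^2_{z,*}$.
\end{proof}

\subsection{Comparing the Norms}
Fix $u>0$, let $L$ be as in Lemma~\ref{lem:F}, and put
\[
\ell=GL,\qquad \alpha=Lu^2,\qquad M=\frac\ell{1-\alpha},\qquad \mu_u=\alpha M=M-\ell .
\]
By Lemma~\ref{lem:F},
\begin{equation}
\mu_u=GF'(P(u)),\qquad \frac{1-\alpha}{\mu_u}=\frac{P(u)}G .
\label{eq:muu}
\end{equation}
Define
\[
\phi(v)=\Big(1+\frac{u^2}G\Big)e^{-Lv}-\frac{u^2}G\quad(0\le v\le1),\qquad
y(\omega)=\int_0^1\phi(v)e^{v\omega}dv .
\]
Since $1-e^{-L}=1/(u^2+G)$, the function $\phi$ decreases from $1$ to $1-1/G$, and $\int_0^1\phi=1/M$. In particular $M>1$. Integration by parts gives $G(L-\omega)y=w-\alpha z$, and hence
\begin{equation}
G(\omega-L)^2y=Lw-\omega w-\alpha Lz+\alpha(e^\omega-1).
\label{eq:y}
\end{equation}

\begin{lemma}
\label{lem:scalar}
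There is $q\in(0,1-1/M]$ such that, for all real $\omega$,
\[
\frac1{y(\omega)}-\frac1{z(\omega)}\le M-\frac1{1-q+qe^{-\omega}} .
\]
\end{lemma}
The proof is in Appendix~\ref{app:scalar}.

\begin{prop}
\label{prop:compare}
For every real linear combination $J$ of $a$ and $s$,
\[
\|Y_J\|_{z,*}^2-\E|\av J_\Psi|^2\ge\|Y_J\|_{y,*}^2-M\av{J^\dagger J}.
\]
\end{prop}
\begin{proof}
Let $r=qM/(M-1)\in(0,1]$ and $f(\omega)=1/(1-r+re^{-\omega})$. Let $O$ have finitely many non-zero entries, and put $\hat O=\A^\dagger(O)$. The Kadison--Schwarz inequality gives
\begin{equation}
\E\|\hat O\Psi\|^2\le\sum_{i,j}\lambda_j|O_{ij}|^2,\qquad
\E\|\hat O^\dagger\Psi\|^2\le\sum_{i,j}\lambda_je^{\omega_{ij}}|O_{ij}|^2 .
\label{eq:KS}
\end{equation}
Each left side is at least $\E|\av{\hat O}_\Psi|^2$. Split $O=(1-r)O'+rO''$, where $O'_{ij}=f(\omega_{ij})O_{ij}$ and $O''_{ij}=e^{-\omega_{ij}}O'_{ij}$. Apply the first bound to $O'$ and the second to $O''$. Convexity of the square yields
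\begin{equation}
\E|\av{\hat O}_\Psi|^2\le\|O\|_f^2 .
\label{eq:harm}
\end{equation}

The positive operator $M-\proj\Psi$ has inverse $\frac1M+\frac{\proj\Psi}{M(M-1)}$. Since $\tr Y_J^\dagger O=\E\av{J\Psi|\hat O\Psi}$, Cauchy--Schwarz together with \eqref{eq:KS} and \eqref{eq:harm} gives
\[
|\tr Y_J^\dagger O|^2\le\big(M\av{J^\dagger J}-\E|\av J_\Psi|^2\big)\,\|O\|^2_{\tilde f},\qquad
\tilde f=\frac{M-1+f}{M(M-1)} .
\]
By duality, $\|Y_J\|^2_{\tilde f,*}\le M\av{J^\dagger J}-\E|\av J_\Psi|^2$. A direct calculation gives $1/\tilde f=M-1/(1-q+qe^{-\omega})$. Lemma~\ref{lem:scalar} thus says that $1/y\le1/z+1/\tilde f$, and the claim follows.
\end{proof}

\subsection{Collating the Bounds}
Suppose $\mu>\mu_u$. Apply Prop.~\ref{prop:variation} with the two choices
\[
(c_1,c_2,d,\theta,\beta)=(1,-\alpha,\alpha,0,0)
\quad\text{and}\quad
\Big(0,\ \sqrt{\alpha\ell},\ 0,\ \alpha-\tfrac12+\tfrac{\alpha\ell}\mu,\ -\tfrac{\sqrt{\alpha\ell}}\mu\Big).
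\]
The two operators $J'+2\theta s+2\beta J$ are $a-2\alpha s$ and $(2\alpha-1)s$, whose sum is $a-s$. From now on let $J=a-\alpha s$ and $\kappa_k=\av{(a-s)^\dagger(a-s)}$. Adding the two inequalities and using Lemma~\ref{lem:max}, we obtain, as $\epsilon\to0$,
\begin{equation}
\Sigma+\mu\kappa_k+2\alpha-1+\frac{\alpha\ell}\mu\le o(1),
\label{eq:sum}
\end{equation}
where
\[
\Sigma=\|Y_J\|^2_{z,*}-\E|\av J_\Psi|^2+2\Gamma(J)-\Gamma(a)+\alpha\ell\big(\|Y_s\|^2_{z,*}-\av{|s|^2}\big).
\]
Complete squares entry by entry, and use \eqref{eq:ident} and \eqref{eq:y}. This gives
\begin{align*}
\|Y_J\|^2_{y,*}+2\Gamma(J)-2\ell\re\av{a^\dagger J}
&\ge-G\,\nu\big((\omega-L)^2y\big)
=-\ell\av{a^\dagger a}+\Gamma(a)+\alpha L\,\nu(z)-\alpha,\\
\|Y_s\|^2_{z,*}&\ge2\re\av{a^\dagger s}-\nu(z)/G .
\end{align*}
Insert Prop.~\ref{prop:compare} and these two bounds into $\Sigma$. The terms $\Gamma(a)$ and $\nu(z)$ cancel, leaving
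\begin{align*}
\Sigma&\ge-M\av{J^\dagger J}+2\ell\re\av{a^\dagger J}-\ell\av{a^\dagger a}
+\alpha\ell\big(2\re\av{a^\dagger s}-\av{|s|^2}\big)-\alpha\\
&=-\mu_u\kappa_k-\alpha .
\end{align*}
Since $\alpha\ell=(1-\alpha)\mu_u$, inequality \eqref{eq:sum} becomes
\[
(\mu-\mu_u)\kappa_k\le(1-\alpha)(1-\mu_u/\mu)+o(1).
\]
By \eqref{eq:muu}, $\kappa_k\le(1-\alpha)/\mu+o(1)\le P(u)/G+o(1)$. Sum over the modes, and use the main parts as test ensembles for $\Phi_{\mu'}$. Lemma~\ref{lem:max} gives
\begin{equation}
c(\mu)-c(\mu')\le(\mu'-\mu)\,nP(u)/G\qquad\text{whenever }\mu'>\mu>\mu_u .
\label{eq:slope}
\end{equation}

Let $c_0(\mu)=\sup_{P\ge0}\{F(P)-\mu P/G\}$ and $\mu_\infty=G/(N+\frac12)$. By Lemma~\ref{lem:F}, $c_0'(\mu_u)=-P(u)/G$, and $c_0$ vanishes on $[\mu_\infty,\infty)$. Letting $\mu_u\uparrow\min\{\mu,\mu_\infty\}$ in \eqref{eq:slope} shows that $c'\ge nc_0'$ almost everywhere. Lemma~\ref{lem:apriori} gives $c(\infty)\le0$. Integrating, we get $c\le nc_0$. Since $F$ is concave, every smooth ensemble satisfies
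\[
h(\sqrt GS)-H(\rho)\le\inf_{\mu>0}\{nc_0(\mu)+\mu\kappa\}=nF(G\kappa/n).
\]

For a general ensemble we may assume $h(S)>-\infty$. Condition on $\|S\|^2+\av{\Psi|\hN|\Psi}\le R$, project $\Psi$ onto at most $R^2$ photons, and normalize. The result is smooth. As $R\to\infty$, its $h$ and $\kappa$ converge by dominated convergence, and $H(\rho)$ converges because energies stay bounded. Finally, the case $G=1$ follows by letting $G\downarrow1$, since $H(\A(\sigma))\to H(\sigma)$ and $F$ is largest at $N=0$. This proves Thm.~\ref{thm:main}. \hfill$\blacksquare$

\begin{remark}
Take $S$ Gaussian and independent of $\Psi$, and let its variance grow. By Lemma~\ref{lem:F}, Thm.~\ref{thm:main} becomes $H(\A(\sigma))\ge ng(N)$. This is the minimum output entropy theorem of \cite{GHG} for finite-energy inputs, which our proof has not used.
\end{remark}

\section{Capacity of the Bosonic QSTx}
\label{sec:qstx}
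\begin{theorem}
\label{thm:qstx}
For all $\eta\in(0,1]$, $G\ge1$ and $P,Q>0$, the bosonic QSTx with arbitrary input states has capacity
\begin{equation}
C(P,Q)=\max\Big\{g(A_1^2+A_2^2+N)-g\big((A_1\cos\varphi-A_2\sin\varphi)^2+N\big)+2\ln\cos\varphi\Big\}.
\label{eq:cap}
\end{equation}
The maximum is over $0\le\varphi<\frac\pi2$ and $A_1,A_2\ge0$ with $(A_1-\sqrt Q)^2+A_2^2\le P$. Coherent states achieve it. Moreover, $\lim_{Q\to\infty}C(P,Q)=F(P)$.
\end{theorem}

The choice $A_1=\sqrt Q$, $A_2=\sqrt P$ gives the lower bound of \cite{Pereg}. Other choices spend power on rescaling the interference. Lemma~\ref{lem:F} gives $F(P)\le P/(N+\frac12)$. So on a pure-loss channel, in the limit of strong interference, no light carries more than two nats per received signal photon. Without interference this efficiency is unbounded.

\subsection{Converse}
Fix a code with message $W$ and interference $S^n=\sqrt Q\,Z$. Let $\Psi$ be drawn from a pure-state decomposition of $\mathcal{E}(\varrho)$ displaced by $S^n/\sqrt G$. Given $W$, the Rx holds $\A(\E[\proj\Psi\mid W])$. Define $A_1\in\mathbb{R}$ and $A_2\ge0$ by
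\[
A_1=\frac{\sqrt G}n\re\sum_k\E\,\bar Z_k\av{a_k}_\Psi,\qquad
A_1^2+A_2^2=\frac Gn\E\av{\hN}_\Psi .
\]
Cauchy--Schwarz shows that $A_2$ exists. For real $x$,
\[
\frac Gn\E\av{\hN_{xZ/\sqrt G}}_\Psi=(x-A_1)^2+A_2^2 .
\]
At $x=\sqrt Q$ the left side is the cost per mode, so $(A_1-\sqrt Q)^2+A_2^2\le P$.

For $x\ne0$, apply Thm.~\ref{thm:main} to $(xZ/\sqrt G,\Psi)$ conditioned on each message. Since $Z$ is independent of $W$ and $F$ is concave,
\begin{equation}
\frac1nI(W;B)\le g(A_1^2+A_2^2+N)-\ln(ex^2)+F\big((x-A_1)^2+A_2^2\big).
\label{eq:conv}
\end{equation}
If $A_1<0$, we change the signs of $A_1$ and $x$, which preserves \eqref{eq:conv} and the cost constraint. If $A_1=0$, we let $x\to\infty$. The right side then tends to $g(A_2^2+N)-g(N)$, the objective in \eqref{eq:cap} at $\varphi=0$.

Suppose $A_1>0$. For $x>A_1$, write $(x-A_1,A_2)=r(\cos\varphi,\sin\varphi)$ and put
\[
v(x)=x\cos\varphi-r=A_1\cos\varphi-A_2\sin\varphi .
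\]
As $x\downarrow A_1$, we have $v(x)<u(r^2)$, because either $A_2>0$ and $v(x)\to-A_2$, or $A_2=0$ and $u(r^2)\to\infty$. As $x\to\infty$, we have $v(x)\to A_1$ and $u(r^2)\to0$. Hence $v(x)=u(r^2)$ for some $x$. At that point
\[
F(r^2)=\ln(ex^2\cos^2\varphi)-g(v(x)^2+N),
\]
so the right side of \eqref{eq:conv} equals the objective in \eqref{eq:cap}. The Holevo bound and Fano's inequality finish the converse.

\subsection{Achievability}
We state the coding step for two senders, since Sec.~\ref{sec:mac} also needs it.

\begin{lemma}
\label{lem:code}
Let $T_1,T_2$ be independent of each other and of the interferences. Let $X_j\in\C^k$ be a function of $(T_j,S_j^k)$ with $\E\|X_j\|^2<kP_j$. Let $B$ be the $k$-mode thermal state of $N$ photons per mode, displaced by $X_1+X_2+S_1^k+S_2^k$. Then coherent states achieve $(R_1,0)$ whenever $0\le kR_1<I(T_1;B|T_2)$. The same holds with the senders exchanged, or with Tx 2 deleted.
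\end{lemma}
\begin{proof}
Replace $T_j$ by its cell in a finite partition, and let Tx $j$ draw $T_j$ privately within the cell. By lower semicontinuity, fine partitions lose arbitrarily little mutual information. Apply the direct part of the Holevo--Schumacher--Westmoreland theorem \cite{Holevo} to the CQ channel $T_1\to(T_2,B)$, with an IID codebook. The error probability, averaged over the codebook and the $T_2$ sequence, vanishes. By the law of large numbers, both cost constraints hold with probability tending to one. Fix a codebook and a $T_2$ sequence that meet them and have small error.
\end{proof}

By continuity, we may assume that the cost constraint in \eqref{eq:cap} is strict. Let $\xi_1,\xi_2$ be independent $\mathcal{CN}(0,1)$ variables, and set
\[
S=\sqrt Q\,\xi_1,\qquad X+S=A_1\xi_1+A_2\xi_2,\qquad U=\xi_1\sin\varphi+\xi_2\cos\varphi .
\]
Then $X$ is a function of $(U,S)$, $\E|X|^2<P$, and the objective in \eqref{eq:cap} equals $I(U;B)-I(U;S)$.

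The strong functional representation lemma \cite{LEG} provides $T$, independent of $S^k$, such that $U^k$ is a function of $(T,S^k)$ and $H(U^k|T)\le kI(U;S)+O(\ln k)$. Therefore
\[
I(T;B^k)\ge H(B^k)-H(U^k|T)-H(B^k|U^k)\ge k\big(I(U;B)-I(U;S)\big)-O(\ln k).
\]
Lemma~\ref{lem:code} now proves \eqref{eq:cap}.

For the limit, take $x=\sqrt Q$ in \eqref{eq:conv}. This gives
\[
C(P,Q)\le F(P)+g\big((\sqrt Q+\sqrt P)^2+N\big)-\ln(eQ)=F(P)+o(1).
\]
The choice $A_1=\sqrt Q$, $A_2=\sqrt P$, $\cos\varphi=(u(P)+\sqrt P)/\sqrt Q$ gives the matching lower bound. \hfill$\blacksquare$

\section{Communicating over the Bosonic QMSTx using UCCs}
\label{sec:mac}
\begin{theorem}
\label{thm:mac}
Consider the bosonic QMSTx, in which Tx 1 is unrestricted and Tx 2 is a laser. Let
\[
R^*=\sup_{r>0}\Big\{\ln(er^2)-g\big((r-\sqrt{P_1})_+^2+(r-\sqrt{P_2})_+^2+N\big)\Big\}.
\]
As $Q_1,Q_2\to\infty$, the capacity region contains all rate pairs with $R_1+R_2\le R^*-o(1)$, and all its pairs satisfy $R_1+R_2\le F(P_1)+o(1)$. In particular, if
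\begin{equation}
\sqrt{P_2}\ge\sqrt{P_1}+u(P_1),
\label{eq:margin}
\end{equation}
the region converges to $\{R_1,R_2\ge0:R_1+R_2\le F(P_1)\}$. Coherent states and cosets of a common lattice achieve it.
\end{theorem}

For pure loss and $P_1=1$, condition \eqref{eq:margin} holds when $P_2\ge1.74$. The margin $u(P_1)$ tends to zero as $P_1$ grows.

\subsection{Outer Bound}
Reveal $S_2^n$ to the Rx, which can then undo its displacement. Hence
\[
H(B|S_2^n)\le ng\big((\sqrt{Q_1}+\sqrt{P_1}+\sqrt{P_2})^2+N\big).
\]
Given $(W_2,S_2^n,X_2^n)$, Tx 2 contributes a fixed displacement. Apply Thm.~\ref{thm:main} for each value of $W_1$, as in Sec.~\ref{sec:qstx}. This gives $H(B|W_1,W_2,S_2^n)\ge n\ln(eQ_1)-nF(P_1)$. By Fano's inequality,
\[
R_1+R_2\le F(P_1)+g\big((\sqrt{Q_1}+\sqrt{P_1}+\sqrt{P_2})^2+N\big)-\ln(eQ_1)=F(P_1)+o(1).
\]

\subsection{Code Structure and Encoding}
Fix $r,\epsilon>0$. For large $k$ there is a lattice $\Lambda\subset\C^k$ such that a uniform vector $E$ on its Voronoi cell has $\E\|E\|^2=kr^2$ and $h(E)\ge k\ln(er^2)-k\epsilon$ \cite{ZF}. As in a UCC, the bins of both Txs are cosets of this one group, with unstructured shifts.

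Let the shifts $T_1,T_2$ be independent and uniform on the cell. Choose $\alpha_j\in[0,1]$ with $\alpha_jr<\sqrt{P_j}$. Tx $j$ computes $E_j=(T_j-S_j^k)\bmod\Lambda$ and sends $X_j=\alpha_jE_j$. The vectors $E_1,E_2,S_1^k,S_2^k$ are independent, and each $E_j$ is uniform on the cell.

\subsection{Rate Analysis}
The vector $U=S_1^k+S_2^k+E_1+E_2$ lies in the coset $T_1+T_2+\Lambda$, which is uniformly distributed. With $Q=Q_1+Q_2$,
\[
H(U|T_1,T_2)\le H(U\mid U\bmod\Lambda)=h(U)-h(E)\le k\ln\frac{Q+2r^2}{r^2}+k\epsilon .
\]
The received displacement is $U-\sum_j(1-\alpha_j)E_j$, so
\[
H(B|U)\le kg\Big(\sum_j(1-\alpha_j)^2r^2+N\Big).
\]
The signals are independent of the interferences, so $H(B)\ge kg(Q+N)\ge k\ln(eQ)$. Combining these bounds with $H(B|T_1,T_2)\le H(U|T_1,T_2)+H(B|U)$ gives
\[
\frac1kI(T_1,T_2;B)\ge\ln(er^2)-g\Big(\sum_j(1-\alpha_j)^2r^2+N\Big)-\epsilon-\ln\Big(1+\frac{2r^2}Q\Big).
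\]

Since $X_1$ is independent of $(T_2,S_1^k,S_2^k)$, data processing gives
\[
I(T_2;B)\le I(T_2;X_2+S_1^k\mid S_2^k)\le k\ln(1+P_2/Q_1).
\]
Thus $\frac1kI(T_1;B|T_2)\ge\frac1kI(T_1,T_2;B)-o(1)$, and likewise with the senders exchanged. Let $\alpha_j\uparrow\min\{1,\sqrt{P_j}/r\}$ and $\epsilon\to0$. Lemma~\ref{lem:code} and time sharing give the inner bound. Under \eqref{eq:margin}, the choice $r=\sqrt{P_1}+u(P_1)$ attains $F(P_1)$. \hfill$\blacksquare$

\subsection{Squeezing at Both Senders}
Without interference, coherent states achieve the sum capacity of the beam splitter MAC, although squeezing can raise the individual rates \cite{YS}. With distributed interference, squeezing can raise the sum rate too.

\begin{prop}
\label{prop:squeeze}
Let two Txs feed the ports of a lossless balanced beam splitter, each with $2P$ photons per mode, where $P\ge6$. The Rx holds one output, displaced by $S_1+S_2$. For all large $Q_1,Q_2$, squeezed light at both Txs achieves a sum rate larger than that of any scheme in which Tx 2 is a laser.
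\end{prop}
\begin{proof}
With a laser at Tx 2, this is our model with $\eta=\frac12$, $G=1$ and $P_1=P_2=P$. The sum rate is then at most $F(P)+o(1)$. Revealing the interference to the Rx gives $C(P,Q)\le g(P)$, so $F(P)\le g(P)\le\ln(e(P+\frac12))$.

Now put $\varsigma=4P+1$, and normalize the vacuum quadrature variance to $\frac12$. Each Tx squeezes the same quadrature to variance $1/(2\varsigma)$ and modulates it with variance $(\varsigma^2-1)/(2\varsigma)$. This uses $2P$ photons. Homodyne detection yields a classical real doubly dirty MAC in which each Tx has $\mathrm{SNR}=(\varsigma^2-1)/2$. Lattice strategies \cite{PZEK} achieve the sum rate
\[
\tfrac12\ln\big(\tfrac12+\mathrm{SNR}\big)=\ln\frac{4P+1}{\sqrt2}.
\]
This exceeds $\ln(e(P+\frac12))$ for $P\ge6$.
\end{proof}

\appendices
\section{Proof of Lemma~\ref{lem:F}}
\label{app:F}
Put $x=u^2+N=1/(e^L-1)$ and $z=(e^L-1)/L$. Then $Lu^2\le Lx=1/z<1$, and
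\[
\sqrt{P(u)}=\frac{\sqrt x}u\sqrt{\frac{z-1}L\Big(1-\frac1z\Big)}+\frac Nu,\qquad
\frac{1-Lu^2}{L^2u^2}=\frac x{u^2}\Big(\frac{z-1}L+Nz\Big).
\]
Both $z$ and $(z-1)/L$ increase with $L$. As $u$ grows, $L$ decreases and $x/u^2$ does not increase. Hence both displayed expressions decrease strictly in $u$. They tend to $\infty$ as $u\to0$. As $u\to\infty$, they tend to $0$ and $N+\frac12$, respectively.

The $u$-derivative of the objective in \eqref{eq:F} is $2/(u+\sqrt P)-2uL$, which has the sign of $P(u)-P$. So $u(P)$ is the unique maximizer. The envelope theorem gives $F'(P)=1/\big((u+\sqrt P)\sqrt P\big)$ at $u=u(P)$. This is the stated expression, and it is positive and decreasing in $P$.

As $u\to\infty$, $F(P(u))=\ln\frac e{u^2L^2}-g(u^2+N)\to0$, so $F$ is continuous at $0$. As $P\to\infty$, $u(P)\to0$, which gives the last claim.

\section{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}
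Let $T(v)=\int_v^1\phi$, so that $T(0)=1/M$. Set
\[
q=M^2\int_0^1v\phi(v)\,dv-\tfrac12=M^2\int_0^1T(v)\,dv-\tfrac12,\qquad p=1-q .
\]

\emph{The range of $q$.} The probability density $M\phi$ is below $M$ on $(0,1]$. Its mean therefore exceeds $1/(2M)$, so $q>0$.

The function $\phi'/\phi=-L\big(1+\frac{u^2}{G\phi}\big)$ is decreasing. Hence $\phi(v+v')\le\phi(v)\phi(v')$ for $v+v'\le1$, and integrating over $v'$ gives
\begin{equation}
MT(v)\le\phi(v).
\label{eq:hazard}
\end{equation}
Integrating \eqref{eq:hazard} gives $q\le\frac12$, which is at most $1-1/M$ when $M\ge2$. Also $T$ is convex, so $T(v)\le(1-v)/M$ and $q\le(M-1)/2$. This is at most $1-1/M$ when $M\le2$. In both cases $pM\ge1$.

\emph{The inequality.} After multiplication by $zy(q+pe^\omega)>0$, the claim reads
\[
\Xi(\omega):=(Mzy+y-z)(q+pe^\omega)-e^\omega zy\ge0 .
\]
The two sides of the original inequality have the same value $M-1$ and the same derivative $-q$ at $\omega=0$. Thus $\Xi(0)=\Xi'(0)=0$.

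The product $zy$ is the Laplace transform of a convolution. For $v\in(0,1)$, this convolution equals $1/M-T(v)$ at $v$ and $T(v)$ at $1+v$. Consequently $\Xi(\omega)=\int_0^3\xi(v)e^{v\omega}dv$, where
\begin{align*}
\xi(v)&=q\big(\phi(v)-MT(v)\big),\\
\xi(1+v)&=qMT(v)+p\big(\phi(v)-MT(v)\big)+T(v)-1/M,\\
\xi(2+v)&=(pM-1)T(v).
\end{align*}
The first piece is non-negative by \eqref{eq:hazard}, and the third because $pM\ge1$. The middle piece is a linear combination of $1$, $v$ and $e^{-Lv}$, so it is convex or concave. It equals $q>0$ at $v=0$. In either case, the set on which it is negative is an interval.

Thus $\xi\le0$ on an interval and $\xi\ge0$ outside it. Moreover $\int\xi=\int v\xi=0$, because $\Xi(0)=\Xi'(0)=0$. We finish with the sign-change argument of Karlin and Novikoff \cite{KN}. Subtract from $v\mapsto e^{v\omega}$ the affine function that agrees with it at the endpoints of that interval. This does not change $\Xi(\omega)$. By convexity, the difference is non-positive on the interval and non-negative outside it. Its product with $\xi$ is therefore non-negative, and $\Xi(\omega)\ge0$.

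\end{document}
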